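# Lower Bounds for Order Enumeration and Resolution in Partially Ordered Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eriksson and Lagerkvist solve the consistency problem for partially ordered time (POT) in $O^*((0.2601n)^n)$ time by enumerating orderings of pairs. They ask how much pruning and larger blocks can save, and name $(cn)^{n/2}$ as the likely limit. We prove three lower bounds for restricted classes of algorithms. First, a refutation that branches on the order of the variables and prunes by local consistency can require $n^{(1-o(1))n}$ steps. This holds even if refuted partial orders may be reused and consistency on $n/\log^5 n$ variables is free, and the exponent is optimal. Second, general resolution can require $n^{\Omega(n)}$ steps on the encoding with one Boolean variable for each statement $x\le y$. Both bounds are unconditional. Third, under the Satisfiability Hypothesis, no deterministic polynomial-time completion step can make blocks of size $n^{\varepsilon}$ work.

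## 1 Introduction

*Qualitative reasoning* asks whether a collection of non-numerical statements about time or space can hold simultaneously. In the *point algebra for partially ordered time* (POT) the objects are events, and two events are related by $<$, $>$, $=$ or $\parallel$ (incomparability). An instance lists the relations considered possible for each pair. For example, the constraints $x\{<,>\}y$, $y\{<,>\}z$ and $x\parallel z$ are consistent, but force $y$ to be above both other events or below both.

POT is NP-hard, and can be solved by trying all $n!$ total orders of the variables. Eriksson and Lagerkvist [9] enumerate only the orderings of pairs, and complete each of them by local consistency and greedy choices. They propose two ways forward: discarding hopeless orderings early, and replacing pairs by larger blocks. They estimate that the approach would stop at about $(cn)^{n/2}$. In this paper we study how far these proposals can go.

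### Related work

Lagerkvist, Groven and Eriksson [13] have since given an $o(n)^n$ algorithm for the calculus RCC-8, which can express POT. They also show that qualitative networks can have quadratically many non-redundant constraints. This is evidence against fast branching algorithms, but not a lower bound on search.

The known exclusion of $2^{o(n)}$ time [12] assumes the exponential-time hypothesis, whose refutation was announced in 2026 [7, 15]. The weaker Satisfiability Hypothesis of Stearns and Hunt [16] remains open [14].

For Boolean formulas, Beck and Impagliazzo [4] proved nearly exhaustive lower bounds for regular resolution. The classical resolution bounds [5, 17] are exponential in the number of Boolean variables, so a reduction that spends a time point on each variable transfers only $2^{\Omega(n)}$. We know of no earlier superexponential bound for POT in the proof systems studied here.

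### Our contribution

- **Branching and pruning (Section 3).** We consider refutations that branch on comparisons, prune by local consistency, and reuse refuted partial orders. Length $2\cdot n!$ always suffices. We show that $n^{(1-o(1))n}$ can be necessary, even with consistency on $n/\log^5n$ variables (Theorem 11).
- **Resolution (Section 4).** We consider arbitrary clauses over statements $x\le y$ about the solution itself. Resolution on this encoding can require $n^{\Omega(n)}$ steps, so it yields no single-exponential algorithm (Theorem 15).
- **Greedy completion (Section 5).** The greedy step of [9] is not a rule of either proof system, so we treat it separately. Under the Satisfiability Hypothesis, ordered partitions into $n^{1-\varepsilon}$ blocks do not suffice for any deterministic completion procedure running in $2^{O(n^{1-\varepsilon})}$ time (Theorem 17).

The first two proofs hide a hard formula behind a random permutation of the variables. To remember one fact about the formula, a refutation must then remember where some variable is, which costs $\Omega(\log n)$ bits. Amplifying width into size by hiding is the idea behind relativization [2, 8]. The new work is to implement it with the binary relations of POT and, in Section 3, to waste only $o(n)$ variables.

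## 2 Preliminaries

Logarithms have base 2, and $[h]=\{1,\dots,h\}$.

> **Partially Ordered Time**
>
> **Instance:** A set $V$ of $n$ variables and a network $f$ assigning a set $f(x,y)\subseteq\{<,>,\parallel,=\}$ to each pair.
>
> **Question:** Can $V$ be mapped into a partial order so that each pair $x,y$ has a relation in $f(x,y)$?

We require $x$ and $y$ to be *comparable* by allowing only $<$ and $>$. Pairs not mentioned in a construction are unconstrained.

Adapting the terminology of [9], we call a strict partial order $P$ on $V$ a *stub*. The network $P\circ f$ is obtained by forbidding $x>y$ whenever $x<_Py$. If $x,y$ are incomparable in $P$, then $P^{x<y}$ is the transitive closure of $P\cup\{(x,y)\}$.

A network is *$r$-consistent* if there is a non-empty family of solutions to its subnetworks on at most $r$ variables such that

- the family is closed under restriction, and
- every member on fewer than $r$ variables extends, within the family, to any further variable.

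In this case the local consistency of [9], applied repeatedly to sets of at most $r$ variables, finds no contradiction, since it never removes a relation used by the family.

A network $f$ is satisfiable if and only if $T\circ f$ is satisfiable for some total order $T$. Moreover, $T\circ f$ is satisfiable whenever it is 3-consistent: put $x\le y$ when all members of the family defined on $x,y$ do so. Compare Lemmas 13 and 14 of [9].

## 3 Branching on Partial Orders

### 3.1 Definitions

**Definition 1.** An *$r$-refutation* of $f$ is a sequence of stubs, ending with the empty order, in which every stub $P$ is justified by one of three rules.

1. *Pruning:* $P\circ f$ is not $r$-consistent.
2. *Reuse:* $P$ contains an earlier stub.
3. *Branching:* for some $x,y$ incomparable in $P$, each of $P^{x<y}$ and $P^{y<x}$ contains an earlier stub.

By Section 2, only no-instances have refutations, and each has a 3-refutation of length at most $2\cdot n!$. The definition permits adaptive branching and dynamic programming with stubs as states.

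It also covers enumeration. If all $S$ ordered partitions with prescribed block sizes can be pruned, there is a refutation of length $2^{O(n)}S$. One builds the blocks by repeatedly extracting a minimum and forgetting the order inside the current block.

The following gadget is used here and in Section 4.

**Definition 2.** A *rack* has two kinds of variables, *anchors* and *tokens*, with the following constraints.

1. The anchors form levels $\Lambda_0,\dots,\Lambda_h$, and anchors in one level are incomparable. There is a *spine* $\sigma_0<\dots<\sigma_h$ with $\sigma_s\in\Lambda_s$. *Slot* $s$ has lower level $\Lambda_{s-1}$ and upper level $\Lambda_s$.
2. Each token $z$ satisfies $\sigma_0<z<\sigma_h$ and is comparable with certain anchors, its *contacts*. These include the spine.
3. The tokens are partitioned into *classes*, and tokens of one class are comparable.
4. For each slot $s$ and each $a$ in a non-empty index set $J$, there are incomparable *guards* $g_{s,a}\in\Lambda_{s-1}$ and $g'_{s,a}\in\Lambda_s$.
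5. Each token $z$ has disjoint sets $X(z),Y(z)\subseteq J$, with $X(z)\cap Y(z')\ne\emptyset$ for distinct $z,z'$ of one class. Its guard contacts at $s$ are $g_{s,a}$ for $a\in X(z)$ and $g'_{s,a}$ for $a\in Y(z)$. If $s$ is declared *barred* for $z$, all guards of $s$ are contacts instead.

A class of at most $2^q$ tokens needs only $2q$ indices: let the $X(z)$ be distinct $q$-subsets and the $Y(z)$ their complements.

**Lemma 3.** *In a solution, each token $z$ occupies a unique slot $s$, meaning $\sigma_{s-1}<z<\sigma_s$. It lies above its contacts in $\Lambda_{s-1}$ and below its contacts in $\Lambda_s$. The slot is not barred for $z$ and holds no other token of its class.*

*Proof.* The slot exists because $z$ is comparable with the spine. A contact in $\Lambda_{s-1}$ above $z$ would be above $\sigma_{s-1}$, which is forbidden. The argument for $\Lambda_s$ is symmetric. A barred slot would give $g_{s,a}<z<g'_{s,a}$. Two tokens $z<z'$ of one class would give $g_{s,a}<z<z'<g'_{s,a}$ for $a\in X(z)\cap Y(z')$. ∎

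An anchor in $\Lambda_s$ has *height* $s$, and a token put in slot $s$ has height $s-\frac12$. A *climb* is a pair $(x,y)$ in one rack with $y$ strictly higher than $x$.

### 3.2 The instance

Let $n$ be large, and set
$$k=\lceil(\log n)^{1/7}\rceil,\quad K=k^6,\quad q=k^7,\quad M=K^{2K},\quad N=KMDq^2,\quad m=N/k,$$
where $D$ is the largest integer with $(1+18/k)N\le n$. Since $KMq^2=n^{o(1)}$, we have $D=n^{1-o(1)}$ and $N=(1-o(1))n$. Also $2^q\ge n$.

The formula to be hidden is a pigeonhole principle. The *pigeons* and the *holes* are two copies of $[K]\times\mathbb Z_{MD}\times\mathbb Z_q^2$, each of size $N$. For $i,j\in[K]$ we choose labels $c_{ij}\in[k]$, $d_{ij}\in\mathbb Z_{MD}$ and $e_{ij}\in\mathbb Z_q^2$.

A *request* is a pigeon $(i,t,\kappa)$ together with a *colour* $c\in[k]$. It is adjacent to the holes $(j,t+d_{ij},\kappa+e_{ij})$ for which $c_{ij}=c$. We analyse this graph as a random abelian lift, as in [1].

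**Lemma 4.** *The labels can be chosen so that:*

*(a) any $m$ requests and any $m$ holes span an edge;*

*(b) every non-empty set $U$ of at most $2m$ requests has more than $|U|$ neighbours;*

*(c) for all $i<i'$, all $j$, and all $(j_i,\dots,j_{i'-1})\ne(j,\dots,j)$, the residue*
$$\sum_{h=i}^{i'-1}(d_{h,j_h}-d_{h+1,j_h})-(d_{ij}-d_{i'j})$$
*has cyclic distance more than $KD$ from $0$.*

*Proof.* Choose the labels independently and uniformly.

For (c), let $h$ be the first index with $j_h\ne j$. Then $d_{h,j_h}$ has coefficient 1, so the residue is uniform. Hence (c) fails with probability at most $K^{K+3}\cdot3K/M=o(1)$.

Next let $\Gamma=\mathbb Z_k\times\mathbb Z_{MD}\times\mathbb Z_q^2$ and $\gamma_{ij}=(-c_{ij},d_{ij},e_{ij})$. Join two copies of $[K]\times\Gamma$ by the edges from $(i,\gamma)$ to $(j,\gamma+\gamma_{ij})$. The left vertices are the requests. The right vertices with $\mathbb Z_k$-coordinate 0 are the holes.

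The Fourier transform splits the biadjacency matrix into the $K\times K$ matrices $A_\chi=(\chi(\gamma_{ij}))$, one for each character $\chi$ of $\Gamma$. The trivial character gives the all-ones matrix. For any other character the entries are independent, with mean 0 and modulus 1.

Put $\lambda=K/(2k^2)=k^4/2$. For unit vectors $u,v$, Hoeffding's inequality gives $\Pr[\operatorname{Re}u^*A_\chi v\ge\lambda/2]\le e^{-\lambda^2/8}$. The unit sphere of $\mathbb C^K$ has a $\frac14$-net of size at most $9^{2K}$, and $\|A_\chi\|$ is at most twice the maximum of $\operatorname{Re}u^*A_\chi v$ over this net. So all non-trivial $A_\chi$ have norm at most $\lambda$, except with probability at most $2^{k^7}9^{4k^6}e^{-k^8/32}=o(1)$. Then the number of edges between a set $U$ of requests and a set $F$ of holes satisfies
$$\Bigl|e(U,F)-\frac{K|U||F|}{kN}\Bigr|\le\lambda\sqrt{|U||F|}.$$
For $|U|=|F|=m$ the main term is $2\lambda m$, which proves (a).

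By the Chernoff bound, with probability $1-o(1)$ each pair $(i,c)$ has at least $K/(2k)$ indices $j$ with $c_{ij}=c$. Suppose that $U$ violates (b), and let $F$ be its neighbourhood. Dividing the edge count by $|U|$ gives $K/(2k)\le 2K/k^2+\lambda$, which is false for $k>5$. ∎

Fix such labels and delete one hole. The network $f_n$ is built as follows.

**Racks.** There are $K$ *layers*. Layer $i$ has a *block* $(i,t)$ for each $t\in\mathbb Z_{MD}$. This block has the $K$ slots $(i,t,j)$, sorted by the colour $c_{ij}$. We call $j$ the *type* of the slot. The blocks $t=0,\dots,MD-1$ are cut into $M$ runs of length $D$, and each run forms a rack. Each rack has $J=[2q]$ and a class of $D$ tokens for every $\kappa\in\mathbb Z_q^2$.

**Lines.** Slot $(i,t,j)$ lies on the *line* $(j,t+d_{ij})$. Thus each line has exactly one slot in each layer. A token of class $\kappa$ in this slot *claims* the hole $(j,t+d_{ij},\kappa+e_{ij})$. The slot is barred for the token if this is the deleted hole.

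**Ports.** For $a\in\mathbb Z_q$, slot $s$ has anchors $p_{s,a},u_{s,a}$ in its lower level and $p'_{s,a},u'_{s,a}$ in its upper level. If a token would claim in $s$ a hole with last coordinate $(a,b)$, then $p_{s,a},p'_{s,a},u_{s,b},u'_{s,b}$ are its contacts among these. For all $a,b$ we require

- $u_{s,b}<u'_{s,b}$;
- $u'_{s,b}<u_{s',b}$ if $s'$ is on the line of $s$, in the next layer (we call this pair a *jump*);
- $p_{s,a}\parallel p'_{s',a}$ if $s'$ is on the line of $s$, in any later layer.

In this way $O(q)$ anchors serve $q^2$ classes. A level has at most $9q$ anchors and a rack has at most $2DK$ levels, so there are $N$ tokens and at most $18N/k$ anchors. We pad with unconstrained variables to obtain exactly $n$.

**Lemma 5.** *The network $f_n$ is unsatisfiable.*

*Proof.* In a solution, two of the $N$ tokens claim the same one of the $N-1$ remaining holes. Let $(a,b)$ be its last coordinate. In the same layer they would have the same slot and class, contrary to Lemma 3. So they are tokens $z,z'$ in slots $s,s'$ of one line, with $s'$ in a later layer. Then
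$$p_{s,a}<z<u'_{s,b}<u_{s',b}<z'<p'_{s',a},$$
which is forbidden. ∎

Conversely, collisions are the only obstruction. A *placement* $\mu$ puts some tokens into unbarred slots of their racks so that they claim distinct holes.

A *route* is a directed path of climbs and jumps on the anchors and placed tokens. It is *long* if it gains more than 1 in height inside some rack. It is *real* if $f_n$ requires each consecutive pair on it to be comparable.

Define $x<y$ in $Q_\mu$ if a long or real route leads from $x$ to $y$. Such routes are closed under concatenation, and no route is a cycle. So $Q_\mu$ is a partial order. We add the padding variables to it as isolated points.

**Lemma 6.** *The order $Q_\mu$ satisfies all constraints of $f_n$ among its elements.*

*Proof.* Placed tokens of one class occupy different slots. Hence every required comparability is a climb or a jump, with the prescribed direction if there is one.

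No route joins two anchors of one level. A route from $g_{s,a}$ to $g'_{s,a}$ is not long. If it were real, it would pass through one token in $s$ having both guards as contacts, which is impossible in an unbarred slot.

It remains to consider a route from $p_{s,a}$ to $p'_{s',a}$, where $s,s'$ have type $j$ and lie on one line in layers $i<i'$. It jumps once from each layer $h=i,\dots,i'-1$, say from a slot of type $j_h$. That jump changes the block index by $d_{h,j_h}-d_{h+1,j_h}$. Inside each rack the index changes by less than $D$. The total change is $d_{ij}-d_{i'j}$, so Lemma 4(c) gives $j_h=j$ for all $h$.

The changes inside racks therefore sum to 0 modulo $MD$. They are non-negative and their sum is less than $KD$, so all are 0. The route thus follows the line and gains exactly 1 in each rack, so it is not long.

If it is real, it starts through a token claiming some $(a,b)$. The index $b$ is preserved by jumps and by each intermediate slot, whether or not the route uses a token there. So the route ends through a second token claiming the same hole, a contradiction. ∎

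### 3.3 The lower bound

A *schedule* chooses, for each class, a bijection from its $D$ tokens to the $D$ blocks of its rack. There are $(D!)^{N/D}\ge(D/e)^N$ schedules. Each identifies the tokens with the pigeons.

Given a schedule, we regard a block as a set of variables: its $q^2$ tokens and the upper levels of its slots. Level $\Lambda_0$ joins the first block of its rack. Each padding variable counts as an anchor in a block of its own.

Let $\operatorname{dep}(x)$ consist of the tokens of all blocks that share a line with the block of $x$ or with the next block of its rack. It is empty for padding variables. Then $|\operatorname{dep}(x)|\le2K^2q^2$. Write $\operatorname{dep}(U)=\bigcup_{x\in U}\operatorname{dep}(x)$.

**Lemma 7.** *If two placements respect the schedule and place all of $\operatorname{dep}(U)$ identically, their orders agree on $U$.*

*Proof.* A long route remains a long route when its inner tokens are deleted. Its existence therefore depends only on the positions of its endpoints.

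A route from $x$ that is not long stays in the block of $x$ or the next block until its first jump. Afterwards it gains at most 1 in each rack, so it stays on the line of that jump. All its tokens lie in $\operatorname{dep}(x)$. ∎

Consider a matching between requests and undeleted holes, and call the other undeleted holes *free*. The matching is *safe* if every set $U$ of at most $2m$ unmatched requests has at least $|U|$ free neighbours. The next argument is essentially that of Feldman, Friedman and Pippenger [10].

**Lemma 8.** *The empty matching is safe, and so is every subset of a safe matching. A safe matching of size less than $N-3m$ extends safely to any unmatched request.*

*Proof.* The first claim follows from Lemma 4(b). Removing an edge gives the released request a newly free neighbour, which proves the second.

For the third, call a set $U$ of at most $2m$ unmatched requests *tight* if it has exactly $|U|$ free neighbours. At least $3m$ holes are free. By Lemma 4(a), any $m$ requests have more than $2m$ free neighbours, so tight sets have size less than $m$. Safety and the submodularity of neighbourhood size now show that the union of two tight sets is tight.

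Given an unmatched request $\xi$, let $U_0$ be the union of all tight sets avoiding $\xi$. Safety applied to $U_0\cup\{\xi\}$ gives a free neighbour of $\xi$ that is not adjacent to $U_0$. Matching $\xi$ to it preserves safety. ∎

We next measure how much a stub knows about the schedule. Fix an ordering of the racks in which layers do not decrease, followed by the padding variables. A total order is *admissible* for a schedule if it follows this ordering and lists each rack by height, with every token in some slot of its scheduled block. Ties may be broken arbitrarily. The blocks are intervals of an admissible order, and they always appear in the same sequence.

A *cluster* of a stub $P$ is a connected component of its comparability graph restricted to one block. It is *loose* if it consists of at most $k$ tokens and no anchor. We call $P$ *rigid* for the schedule if it has an admissible linear extension and fewer than $5m$ tokens lie in loose clusters.

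**Lemma 9.** *A stub $P$ is rigid for at most $(2q^2+1)^ND^{6m}$ schedules.*

*Proof.* For such a schedule, at most $5m+N/k=6m$ clusters have no anchor. Choose a root token in each of these, and let all anchors be roots as well. The *depth* of a variable is its distance to a nearest root inside its cluster. It is at most $q^2$.

Record the depth of each token and the block of each root token. For every other token $z$, choose a neighbour of smaller depth in its cluster, and record whether that neighbour is below or above $z$. There are at most $(2q^2+1)^ND^{6m}$ records.

The record determines the schedule, by induction on depth. Suppose the chosen neighbour is below $z$. No $P$-predecessor of $z$ lies in a later block than $z$, and this neighbour lies in the same block. So the block of $z$ is the last block containing a predecessor of $z$ of smaller depth. The other case is symmetric. ∎

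**Lemma 10.** *Let $r\le n/\log^5n$. For every schedule, every $r$-refutation of $f_n$ contains a rigid stub.*

*Proof.* Fix a schedule and suppose that no stub of the refutation is rigid. A *position* for a stub $P$ is a pair $(T,\mu)$ such that:

- $T$ is an admissible linear extension of $P$;
- $\mu$ is a safe matching that uses at most one request of each token;
- each matched token sits, in $T$, in the slot where it claims its matched hole;
- the unmatched tokens form a union of loose clusters of $P$.

We also view $\mu$ as a placement. Two operations turn a position into another one.

First, we may *release* a loose cluster by deleting its edges from $\mu$.

Second, if $|\mu|\le N-4m$, we may *place* an unmatched loose cluster $z_1<_T\dots<_Tz_l$. For $c=1,\dots,l$, use Lemma 8 to match the request of $z_c$ with colour $c$, and move $z_c$ to the corresponding slot. Slots are sorted by colour, so the order within the cluster is preserved. Its tokens are $P$-incomparable with the rest of their block, so the new total order still extends $P$.

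The empty stub has a position with $\mu=\emptyset$. Let $P$ be the earliest stub of the refutation that has a position. Since $P$ is not rigid, releasing all loose clusters leaves at most $N-5m$ matched tokens. We show that no rule justifies $P$.

*Reuse.* A position for a stub is also a position for every stub contained in it, because clusters can only split. So $P$ contains no earlier stub.

*Branching on $x,y$.* Release all loose clusters, and then place those of $x$ and $y$ if they are loose. Say that now $x<_Ty$. Then $T$ extends $P^{x<y}$.

Any new comparability $u<v$ satisfies $u\le_Px$ and $y\le_Pv$. If $u,v$ share a block, then $x,y$ lie in it too, so $u$ and $v$ belong to the clusters of $x$ and $y$. The unmatched clusters are therefore unchanged. We have a position for $P^{x<y}$, which consequently contains no earlier stub.

*Pruning.* Consider the restrictions $Q_\mu|_U$, where $|U|\le r$ and $(T,\mu)$ is a position for $P$ matching all of $\operatorname{dep}(U)$. They satisfy $f_n$ by Lemma 6. They satisfy $P\circ f_n$ because $T$ extends both $P$ and $Q_\mu$. The family is non-empty and closed under restriction.

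Let $|U|<r$ and let $v$ be another variable. Release the loose clusters that avoid $\operatorname{dep}(U)$, and then place the unmatched clusters that meet $\operatorname{dep}(v)$. Throughout, the number of matched tokens is at most
$$N-5m+2rkK^2q^2\le N-4m.$$
The inequality holds because $r\le N/(2k^{28})$, as $k^{28}=O(\log^4n)$. By Lemma 7 the order on $U$ is unchanged. Thus $P\circ f_n$ is $r$-consistent. ∎

**Theorem 11.** *For every sufficiently large $n$ there is an unsatisfiable POT instance on $n$ variables all of whose $r$-refutations with $r\le n/\log^5n$ have length at least $n^{(1-o(1))n}$.*

*Proof.* By Lemmas 5, 9 and 10, the network $f_n$ is unsatisfiable and every such refutation has length at least
$$\frac{(D/e)^N}{(2q^2+1)^ND^{6m}}=\left(\frac{D^{1-6/k}}{e(2q^2+1)}\right)^{N}=n^{(1-o(1))n}.\qquad∎$$

## 4 Resolution

A stub describes a linear extension of a solution. It cannot state that $x$ lies below $y$ in the solution itself. We now consider clauses over such statements.

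The formula $\operatorname{CNF}(f)$ has an *atom* $[x\le y]$ for every ordered pair of distinct variables. It contains the transitivity clauses and, for each pair, one binary clause for each basic relation excluded by $f$. It is satisfiable exactly when $f$ is. Standard clause-learning solvers produce resolution refutations of their unsatisfiable inputs [3].

### 4.1 The instance

The parameters of Section 3 are no longer in use. There is a constant $\delta>0$ such that, for every large $N$ divisible by 3, some connected cubic graph $G$ with $N$ edges has this property: every set of between one third and two thirds of the vertices has at least $\delta N$ outgoing edges [11].

Let $\varphi$ be an unsatisfiable Tseitin formula of $G$ [17]. Its variables, which we call *bits*, are the edges. Each vertex prescribes the parity of its three edges by four clauses, and the prescribed parities have odd sum. Each bit occurs in eight clauses.

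Colour the clauses greedily with 16 colours so that clauses sharing a bit get different colours. Let $\ell=\lceil\log N\rceil$ and $h=\lfloor N^{1/20}\rfloor$.

Give each clause an independent uniform *zone* in $[h]$. Each bit then has a zone vector in $[h]^8$, listed by colour. The number of bits with a given vector has mean $N/h^8$ and variance at most $5N/h^8$. By Chebyshev's inequality we can fix the zones so that every vector occurs at most $2N/h^8$ times.

Each colour gets a rack. Put its clauses into slots in order of zones, with at most $\ell$ clauses per slot and different zones in different slots. The clauses of one slot get distinct *columns* in $[\ell]$. This takes $O(N/\ell)$ slots.

The *pattern* of a bit lists the colour, column, sign and position within the clause of each of its occurrences. A *bundle* is a set of bits with one pattern whose zone vectors are distinct and differ by multiples of $(1,\dots,1)$. The bits can be partitioned into at most
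$$O(\ell^8)\cdot8h^7\cdot2N/h^8\le N^{0.96}$$
bundles. Rank the bits of a bundle $B$ as $1,\dots,|B|$ by increasing zones. Their slots then increase strictly with the rank in each of the eight racks concerned.

For each bundle $B$ take two sets $B^0,B^1$ of $|B|$ *names*. Each name has one token in each of the eight racks, and one further variable, its *hub*. The tokens of $B^b$ in a rack form a class. They are barred from all slots except the $|B|$ slots where bits of $B$ occur, and they inherit the column of those occurrences.

Suppose these occurrences have position $j\in[3]$. If they are positive, the tokens of $B^0$ have *role* $2j$ and those of $B^1$ have role $2j-1$. If they are negative, the roles are exchanged. We use $J=[6]\times[2\ell]$, and a token of role $a$ takes $X(z),Y(z)$ from $\{a\}\times[2\ell]$. The remaining constraints are:

1. Tokens in the same rack and column with consecutive roles are comparable.
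2. For $a\in[6]$, each clause $C$ has anchors $p_{C,a}$ and $p'_{C,a}$ in the lower and upper level of its slot. They are contacts of all tokens of role $a$ in its rack and column. We require $p_{C,1}\parallel p'_{C,6}$, $p_{C,3}\parallel p'_{C,2}$ and $p_{C,5}\parallel p'_{C,4}$.
3. Every hub of $B^0$ is comparable with every hub of $B^1$.
4. A token of odd role is below its hub. A token of even role is incomparable with its hub.

The resulting network $f_G$ has $O(N)$ variables.

**Lemma 12.** *The network $f_G$ is unsatisfiable.*

*Proof.* In a solution, each class has exactly one token in each of its unbarred slots, by Lemma 3. So the slot and column of each clause hold tokens $z_1,\dots,z_6$, indexed by role. Constraints 1 and 2 force $z_2<z_3$, $z_4<z_5$, and $z_{2j}<z_{2j-1}$ for some $j$. *Select* the $j$th literal of the clause.

If a token of even role is below a token of odd role from the same bundle, their hubs are ordered in the same way, by constraints 3 and 4.

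Suppose the bit of rank $i$ in $B$ is selected positively. Tokens in earlier slots are below tokens in later slots, so some $i$ hubs of $B^0$ are all below some $|B|-i+1$ hubs of $B^1$. A negative selection gives the same statement with $B^0$ and $B^1$ exchanged. If both occur, the two subsets of $B^0$ intersect and so do those of $B^1$, which gives a cycle.

Hence the selected literals are consistent and satisfy $\varphi$, which is impossible. ∎

### 4.2 The lower bound

A *schedule* now chooses a bijection from each $B^b$ to the ranks of $B$. This puts every token in a slot. For an assignment $\alpha$ to the bits, let $Q_\alpha$ be the partial order generated by the following acyclic set of relations:

- every climb that is required to be comparable;
- every climb that gains at least 1 in height and is not required to be incomparable;
- for each clause, $z_2<z_3$ and $z_4<z_5$, with $z_{2j}<z_{2j-1}$ if literal $j$ is true and $z_{2j-1}<z_{2j}$ otherwise;
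- the hubs of each bundle in order of rank, where at equal rank the hub of $B^0$ comes first exactly when the bit is true;
- each token of odd role below its hub.

Let $\beta_\alpha$ evaluate the atoms in $Q_\alpha$, except that all atoms $[p_{C,1}\le p'_{C,6}]$ are set to false. Under a fixed schedule, each clause over the atoms becomes a Boolean function of $\alpha$.

**Lemma 13.** *Each clause of $\operatorname{CNF}(f_G)$ becomes a function that is identically true or is implied by one clause of $\varphi$.*

*Proof.* In $Q_\alpha$ all required comparabilities hold and all levels are antichains.

A path between anchors across one slot that are required to be incomparable must use the tokens of a single clause. For a pair of guards, its first and last token have the same role and so coincide, contradicting $X(z)\cap Y(z)=\emptyset$. Among the pairs in constraint 2, only $(p_{C,1},p'_{C,6})$ can be joined, and only if $C$ is false.

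A path from a token of even role to its hub must leave the rack through a token of odd role in the same bundle. Both parts of the path are monotone in rank, so the two tokens have equal rank. The part in the rack then requires their literal to be true, and the part among the hubs requires it to be false.

Thus $\beta_\alpha$ satisfies all binary clauses. It can violate a transitivity clause only if its conclusion is $[p_{C,1}\le p'_{C,6}]$ and $C$ is false. ∎

**Lemma 14.** *For any clause $\Phi$ over the atoms and a uniformly random schedule, the probability that $\Phi$ depends on at least $\delta N$ bits is $N^{-\Omega(N)}$.*

*Proof.* An atom is constant in $\alpha$ if its variables are both anchors or have the same name. The remaining atoms are false, except possibly those of three kinds. To each of these we assign a name, its *owner*. We also assign an integer $\tau$, determined by the position of the atom's other variable $x$.

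1. *A token and a variable $x$ in the same rack.* The owner is the token's name; for two tokens, choose by a fixed rule. Let $\tau$ count the ranks that would put the token strictly lower than $x$. At ranks below $\tau$ the token is below $x$, and at ranks above $\tau+1$ it is above $x$. The atom depends only on the token's clause.
2. *Two hubs of one bundle.* The owner is the name of one of them, chosen by a fixed rule, and $\tau$ is the rank of the other. The atom depends only on the owner's bit.
3. *An atom $[x\le y]$ with $y$ a hub and $x$ in a rack of its bundle.* The owner is the name of $y$, say of rank $i$. Let $w_j$ be the bundle's token of odd role and rank $j$ in this rack. Let $\tau$ count the $w_j$ that are strictly lower than $x$. The atom holds exactly when $x\le w_{i-1}$ (for $i>1$), or when $x\le w_i$ and the hub of $w_i$ is at most $y$. So it is false for $i\le\tau$ and true for $i\ge\tau+3$. It depends only on the clauses of $w_{i-1}$ and $w_i$.

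In all cases the atom has one fixed value when the owner's rank is below $\tau$, and the opposite value when the rank is above $\tau+2$. The atoms owned by one name depend on at most $8\cdot6=48$ bits in total.

Suppose that $\Phi$ depends on at least $\delta N$ bits. Then some $\beta_\alpha$ falsifies it, and at least $\delta N/48$ names own a non-constant atom of $\Phi$. Choose one such atom for each of these names, and draw an arc to the name of its other variable, if it has one. A loopless graph of out-degree at most 1 is 3-colourable. Hence there is a set $H$ of at least $\delta N/144$ of these names with no arc inside it.

Let $\theta\in H$. Consider the literals of $\Phi$ owned by $\theta$ whose other variable is an anchor or has its name outside $H$. Each is false under $\beta_\alpha$. So each gives a bound $\operatorname{rank}(\theta)\ge\tau$ or $\operatorname{rank}(\theta)\le\tau+2$, with the direction determined by the literal.

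For the chosen atom the rank lies in $[\tau,\tau+2]$. The rank is therefore within 2 of the strongest lower bound or the strongest upper bound. Given $\Phi$, $H$ and the ranks outside $H$, this leaves at most six values for $\theta$.

Now fix $H$ and condition on the ranks outside it. There are $R\le2N^{0.96}$ sets $B^b$, so the number of equally likely completions is
$$\prod_{B,b}|H\cap B^b|!\ \ge\ |H|!/R^{|H|}.$$
The conditional probability is at most $(6eR/|H|)^{|H|}=N^{-\Omega(N)}$. A union bound over the $2^{2N}$ choices of $H$ finishes the proof. ∎

**Theorem 15.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some unsatisfiable POT instance $f$ on $n$ variables has no resolution refutation of $\operatorname{CNF}(f)$ with fewer than $n^{cn}$ clauses.*

*Proof.* Take $f_G$ with $N=\Theta(n)$ and pad it with unconstrained variables, treated as isolated anchors. Suppose it has a refutation with fewer than $n^{cn}$ clauses, where $c$ is small. By Lemma 14, there is a schedule under which every clause depends on fewer than $\delta N$ bits.

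We finish with the argument of Ben-Sasson and Wigderson [5]. Let $\nu(\Phi)$ be the least number of vertices of $G$ whose parity constraints imply $\Phi$, viewed as a function of $\alpha$. It is at most 1 for initial clauses by Lemma 13, and it is subadditive under resolution. For the empty clause it equals $|V(G)|$, since $G$ is connected.

So some clause $\Phi$ has a minimum implying set $S$ containing between one third and two thirds of the vertices. Take an edge leaving $S$ at $v\in S$. By minimality, some $\alpha$ satisfies the constraints of $S\setminus\{v\}$ and falsifies $\Phi$. It must violate the constraint at $v$. Flipping the edge satisfies all of $S$, and hence $\Phi$. Thus $\Phi$ depends on at least $\delta N$ bits, a contradiction. ∎

## 5 Greedy Completion of Large Blocks

The algorithm of [9] does not refute the orderings it abandons. It relies on the completion succeeding for at least one of them. We show that this guarantee is unlikely to extend to polynomially large blocks, whatever rules the completion uses.

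The *Satisfiability Hypothesis* [14, 16] states that, for every $\varepsilon>0$, no deterministic algorithm decides CNF satisfiability on inputs of length $L$ in $O(2^{L^{1-\varepsilon}})$ time.

**Lemma 16.** *A CNF formula of length $L$ can be converted in polynomial time into an equisatisfiable POT instance on $O(L\log L)$ variables, together with a partition of its variables into $O(\log L)$ chains whose orders are forced by the constraints.*

*Proof.* We may assume that there are $O(L)$ clauses with three literals each. A *row* is a sequence of *cells*, where each cell is required to lie entirely below the next. A *switch* is a pair required to be comparable, and its orientation represents a truth value.

The first row has a cell $z_0,z_1,z_2,z_3$ for each clause, with switches $z_{j-1}z_j$ and the constraint $z_0\{>,\parallel\}z_3$. Literal $j$ is read as false if $z_{j-1}<z_j$. So the cell says that the clause is true.

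To make the occurrences of each Boolean variable agree, link them in a cycle of implications. These links form a permutation of the occurrences. Route it through a Beneš network [6]. Such a network realizes any permutation of $2^d$ positions in $O(d)$ stages, each moving positions by $0$ or $\pm2^j$ for a single $j$.

Represent the positions before and after each stage by rows of one-switch cells, and replace each implication by implications along its path. All implications then fall into $O(\log L)$ families. Each family joins two distinct rows and is strictly increasing in the cells of both. At the clause row we split by the position of the literal.

For each family add a new row whose cells are switches $u_iv_i$. If the $i$th implication forbids "$a<b$ and $a'<b'$", require
$$b<u_i,\qquad a\parallel v_i,\qquad b'<v_i,\qquad a'\parallel u_i.$$
Then $a<b$ forces $v_i<u_i$, and $a'<b'$ forces $u_i<v_i$. So every solution gives a satisfying assignment.

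Conversely, orient the original switches according to a satisfying assignment. Put $v_i<u_i$ exactly when $a<b$, and take the transitive closure. No path leaves a new row. Since the family is increasing, a path from $a$ to $v_i$ must use $a<b<u_i<v_i$, which is excluded. Likewise a path from $a'$ to $u_i$ would violate the implication. So all constraints hold.

Finally, each row is a union of at most four forced chains. ∎

**Theorem 17.** *Assume the Satisfiability Hypothesis and let $0<\varepsilon<1$. No deterministic procedure running in $2^{O(n^{1-\varepsilon})}$ time has the following property: for every yes-instance $f$ on $n$ variables, there is an ordered partition $P$ into at most $n^{1-\varepsilon}$ blocks for which the procedure, given $P$ and $f$, finds a solution of $P\circ f$.*

*Proof.* Apply Lemma 16 to a formula of length $L$. If $P\circ f$ is satisfiable, the block index does not decrease along any forced chain. Such a $P$ is determined by how many elements each block takes from each chain. This leaves $(n+1)^{O(n^{1-\varepsilon}\log L)}$ candidates.

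Run the procedure on every candidate and verify its output. Since $n=O(L\log L)$, this decides the formula in $O(2^{L^{1-\varepsilon/2}})$ time. ∎

## 6 Conclusion and Discussion

Branching on the order of the variables and pruning by local consistency cannot reach $(cn)^{n/2}$, or even $n^{(1-\varepsilon)n}$. This remains true with reuse of refuted stubs and with consistency on $n/\log^5n$ variables. Under the Satisfiability Hypothesis, enumerating blocks of size $n^{\varepsilon}$ and completing them in deterministic polynomial time does not give a correct algorithm.

These are bounds on methods, and they do not exclude a fast algorithm for POT. The instance of Theorem 11, for example, is refuted by a counting argument. We also do not claim that our proof systems simulate the dynamic programming of [13].

Two questions about resolution remain. The first is the optimal constant in Theorem 15, which our proof leaves small. The second is whether the bound survives the addition of an atom for each statement $x\parallel y$. Negating such an atom does not give a one-sided bound on a rank, so Lemma 14 would need a different argument.
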